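# Understanding What Replay Can Certify in Visual Reinforcement Learning: Lower Bounds and Matching Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu, Wan, Li and Lu (2024) bound the generalization gap in visual reinforcement learning (RL) by the largest representation distance that a distractor can cause. Their experiments measure something weaker: clean trajectories are replayed with the distractor added, and the distance is averaged. We determine how far the bound can be moved toward such measurements when the clean system contracts and actions are noisy. For radial log-concave noise, we find the exact small-noise exponent of the number of replayed episodes that any test needs to certify generalization. For Gaussian noise, no moment of the replayed distance controls the gap uniformly in the horizon. An exponential-square moment does so if and only if its rate is at least an explicit constant. We find the worst-case gap below, at and above this constant. All these lower bounds come from one environment with a single saturating actuator.

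## 1. Introduction

An agent trained on clean images is often deployed with different colors or backgrounds. Lyu et al. (2024) model the change by a distractor $f$ applied before the encoder $\phi$. Their bound on the generalization gap is linear in $\sup_s d(s)$, where
$$d(s)=\|\phi(f(s))-\phi(s)\|.$$
They conclude that this representation distance is the quantity to minimize.

A supremum over all images cannot be measured. Their experiments therefore use *replay*: they record a clean trajectory, add the distractor to every frame, and average the resulting distances. The natural improvement of their theorem is a bound in terms of what replay measures. The obstacle is feedback, since a distracted agent may move to states that the clean agent rarely visits.

We study this question in a setting that favors replay. The clean system contracts at rate $\nu<1$, the function $d$ is $\kappa$-Lipschitz, and action noise of scale $\sigma$ spreads out the clean trajectories. When $\kappa<1-\nu$, the average distance suffices for an elementary reason. When $\kappa>1-\nu$, the answers are governed by the probability vector
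$$w_j=\min\{\kappa\nu^{j-1},\tau\},\qquad j\ge1,\tag{1}$$
where $\tau$ is chosen so that $\sum_jw_j=1$. We write $M=1/\sum_j w_j^2$.

Our first result covers every possible use of replayed data. To distinguish $\sup d\le\varrho$ from a gap of one half, $\exp((I(\varrho)+o(1))/\sigma^2)$ episodes are necessary and sufficient (Theorem 1). Here $I$ is the large-deviation cost of moving the $w$-weighted average of the noise to $\varrho$. The weights $w$ do not depend on the noise law. For Gaussian noise, $I(\varrho)=M\varrho^2/2$.

Our second result identifies the averages that can replace the supremum under Gaussian noise. Suppose the replayed average of $e^{\lambda d^2}-1$ is at most $\varepsilon\le 1$, and let $H$ be the effective horizon. Then the worst-case gap per step has order
$$\sqrt\varepsilon\quad\text{if }\lambda\ge \frac{M}{2\sigma^2},\qquad\qquad \min\{1,\sqrt\varepsilon+\varepsilon H\}\quad\text{if }0<\lambda<\frac{M}{2\sigma^2}$$
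(Theorem 3). In particular, the average distance can tend to zero while the agent loses half of the maximum return.

## 2. Related Work

**Generalization in reparameterizable RL.** Wang et al. (2019) bound the generalization gap by writing a trajectory as a function of external noise. Lyu et al. (2024) add the encoder and the distractor. Both assume uniform bounds on the change between training and testing, and neither proves a lower bound.

**Compounding errors.** Replay error resembles the on-expert error of imitation learning, which can compound over time (Ross & Bagnell, 2010). Simchowitz et al. (2025) show exponential compounding even for stable deterministic systems. Zhang et al. (2025) avoid it by injecting noise, with bounds that retain horizon-dependent terms. Foster et al. (2024) control returns through the Hellinger distance between trajectory laws, and our Lemma 5 uses that idea. We ask exactly what must be measured to remove the horizon, and how much data certification takes.

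**Perturbed noisy dynamics.** The closest positive result is due to Yang and Wibisono (2022). They obtain time-uniform bounds for inexact Langevin dynamics from an exponential-square moment of the score error, at a sufficient rate set by a log-Sobolev constant. Our auxiliary trajectory follows the idea of shifted couplings in privacy analysis (Feldman et al., 2018; Bok et al., 2024), where the perturbation is uniformly bounded. In these works noise enters every state coordinate. Here it enters only through the action, state laws may be singular, and the critical rate diverges with $\kappa$. To our knowledge, the sharp rates given by (1), the endpoint argument and the episode lower bound are new.

## 3. Preliminaries

**Environment.** Let $\xi$ collect the randomness of the environment. It determines $s_0$ and variables $\xi_0,\xi_1,\dots$, whose laws may differ, as in Lyu et al. The agent is $\mu=\pi\circ\phi$, with actions in $\mathbb R^k$. The training and testing trajectories start from $s_0'=s_0$ and follow
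$$\begin{aligned}a_t&=\mu(s_t)+z_t,& s_{t+1}&=\mathcal T(s_t,a_t,\xi_t),\\ a'_t&=\mu(f(s'_t))+z_t,& s'_{t+1}&=\mathcal T(s'_t,a'_t,\xi_t).\end{aligned}$$
The proofs of Lyu et al. keep the states fixed when the distractor changes the action. We let the changed action drive the dynamics, as it does at deployment.

**Noise.** The $z_t$ are i.i.d. and independent of $\xi$, with density proportional to $\exp(-V(\|z\|)/\sigma^2)$. The function $V:[0,\infty)\to[0,\infty)$ is convex and vanishes exactly at $0$. Gaussian noise corresponds to $V(y)=y^2/2$. All norms are Euclidean.

**Generalization gap.** For $\gamma\in(0,1]$, put $H=\sum_{t=0}^T\gamma^t$ and $\omega_t=\gamma^t/H$. For a real process $U$, extended by zero to negative times, write
$$\bar{\mathbb E}[U]=\sum_{t=0}^T\omega_t\,\mathbb E U_t,\qquad |U|_\omega=\bar{\mathbb E}[U^2]^{1/2},\qquad (BU)_t=U_{t-1}.$$
Since $\omega_t$ is nonincreasing, $\bar{\mathbb E}[BU]\le\bar{\mathbb E}[U]$ whenever $U\ge0$. The gap per step is
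$$\mathrm{Gap}=\big|\bar{\mathbb E}[r(s_t,a_t)-r(s'_t,a'_t)]\big|.$$

## 4. Replay in Reparameterizable Visual RL

We use the smoothness conditions of Lyu et al. Choosing units for states and representations makes two of their constants equal to one.

**Assumption 1.** *$\mathcal T$ is $L_{\mathcal T}$-Lipschitz in the state and $1$-Lipschitz in the action. The policy $\pi$ is $1$-Lipschitz, $\phi$ is $L_\phi$-Lipschitz, and $L_{\mathcal T}+L_\phi\le\nu$, where $0<\nu<1$.*

**Assumption 2.** *The reward takes values in $[0,1]$ and is $L$-Lipschitz in each argument, where $L>0$.*

We add one condition on the distractor. It holds with $\kappa=L_\phi(1+L_f)$ whenever $f$ is $L_f$-Lipschitz.

**Assumption 3.** *The function $d$ is $\kappa$-Lipschitz on clean states.*

Until Section 6 we take $\kappa>1-\nu$. Put $c_j=\kappa\nu^{j-1}$. Since $\sum_jc_j>1$, equation (1) determines a unique $\tau\in(0,\kappa)$. Let $J=\max\{j:c_j\ge\tau\}$. Then $w_j=\tau$ for $j\le J$ and $w_j=c_j$ for $j>J$.

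We formalize replay in two ways. A *replay statistic* is an average along the clean trajectory, such as
$$A_\lambda=\bar{\mathbb E}\big[e^{\lambda d(s_t)^2}-1\big].$$

A *replay test* knows the environment and the agent, but not $f$. It observes $n$ independent clean episodes together with the distracted copy of every frame, and it may be randomized. It is *valid at level $\varrho$* if, for every $f$ satisfying Assumption 3:

- it accepts with probability at least $2/3$ when $\sup_sd(s)\le\varrho$;
- it rejects with probability at least $2/3$ when $\mathrm{Gap}\ge1/2$.

Let $n^*$ be the least $n$ for which every environment and agent satisfying Assumptions 1 and 2 admit a valid test.

## 5. Theoretical Analysis on the Generalization Gap

### 5.1 Basic deviations

Write $X_t=d(s'_t)$ and $\Delta_t=\mu(f(s'_t))-\mu(s'_t)$, so that $\|\Delta_t\|\le X_t$. For an input sequence $u$, define $\Psi_0=s_0$ and
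$$\Psi_{t+1}(u)=\mathcal T\big(\Psi_t(u),\,\mu(\Psi_t(u))+u_t,\,\xi_t\big).$$
Then $s_t=\Psi_t(z)$ and $s'_t=\Psi_t(z+\Delta)$. Put $\ell_0=L$, $\ell_j=2L\nu^{j-1}$ for $j\ge1$, and $\Lambda=\sum_{j\ge0}\ell_j$.

**Lemma 1 (State and reward deviation).** *We have $\|\Psi_t(u)-\Psi_t(u')\|\le\sum_{j=1}^t\nu^{j-1}\|u_{t-j}-u'_{t-j}\|$ and*
$$|r(s_t,a_t)-r(s'_t,a'_t)|\le\min\Big\{1,\sum_{j\ge0}\ell_jX_{t-j}\Big\}.\tag{2}$$

*Proof.* One step multiplies the state distance by at most $\nu$ and adds at most the input distance. This gives the first claim. Since $\|a_t-a'_t\|\le\|s_t-s'_t\|+X_t$, the rewards differ by at most $2L\|s_t-s_t'\|+LX_t$. Now apply the first claim to $z$ and $z+\Delta$. ∎

In particular, $\mathrm{Gap}\le\Lambda\sup_sd(s)$. This is the closed-loop form of the distractor term of Lyu et al., and it is the bound we seek to improve.

The next lemma relates testing to replay. It treats recent distractions as noise and lets contraction absorb the older ones.

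**Lemma 2 (Partial shift).** *Fix $t$ and numbers $v_j\in[0,1]$. Put $h_{t-j}=v_j\Delta_{t-j}$ for $1\le j\le t$, and define*
$$R_t=d(\Psi_t(z+h)),\qquad Z_t=\exp\Big(-\sigma^{-2}\sum_{i<t}\big[V(\|z_i+h_i\|)-V(\|z_i\|)\big]\Big).$$
*Then, for every measurable $\psi\ge0$,*
$$|R_t-X_t|\le\sum_{j\ge1}c_j(1-v_j)X_{t-j},\qquad \mathbb E[\psi(R_t)Z_t]=\mathbb E\,\psi(d(s_t)).$$

*Proof.* The inequality follows from Lemma 1 and Assumption 3. For the identity, note that $h_i$ depends only on $\xi,z_0,\dots,z_{i-1}$. Multiplying by $Z_t$ replaces the noise density at $z_i$ by its value at $z_i+h_i$. Integrate over $z_{t-1},\dots,z_0$ in that order, translating the variable by $h_i$ each time. ∎

**Lemma 3 (Noise tails).** *For $\theta\in(0,1)$ and $a\ge0$,*
$$\Pr\Big[\sum_{j=1}^NV(\|z_j\|)\ge a\Big]\le\theta^{-kN}e^{-(1-\theta)a/\sigma^2}.$$

*Proof.* Convexity gives $\theta V(y)\ge V(\theta y)$. A change of variables then yields $\mathbb E\exp((1-\theta)V(\|z_j\|)/\sigma^2)\le\theta^{-k}$. Apply independence and Markov's inequality. ∎

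### 5.2 A hard environment

Our environment has an actuator whose saturation level slowly increases. The distractor acts strongly only if the actuator has recently been saturated, and its effect is to keep it saturated. A clean trajectory sees this only when noise alone imitates the pattern.

Fix $\eta\in(0,1)$. Since $c_1>w_1$, we have $\sum_j\min\{c_j,(1+\eta)w_j\}>1$. By truncation and continuity, there are $N\ge1$, $\nu_0\in(0,\nu)$, $g>1$ and $b>0$ such that
$$w'_j:=\min\{\kappa\nu_0^{j-1},(1+\eta)w_j\}\quad\text{satisfies}\quad\sum_{j=1}^Nw'_jg^{-j-1}=1+b.\tag{3}$$
Take $D_0>0$ and $q\in(0,1]$, and put $D_t=D_0g^t$.

An image is a pair $(x,o)$ consisting of a position and a background value. Clean images have $o=0$. With $\mathbf e_1$ the first basis vector, define
$$\phi(x,o)=(\nu-\nu_0)o,\qquad\pi(y)=y\,\mathbf e_1,\qquad f(x,o)=\Big(x,\ o+\frac{\kappa x_+}{\nu-\nu_0}\Big),\qquad r=(1-Lx_+)_+.$$
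Thus $d=\kappa x_+$, and the policy deviation also equals $\kappa x_+$. With $\xi_t=t$, the position evolves by
$$x_{t+1}=\nu_0x_t-\big(D_t-a_t^{(1)}\big)_++(D_{t+2}-\nu_0D_{t+1})/\kappa,$$
where $a^{(1)}$ is the first action coordinate. Assumptions 1–3 hold. The deficit $m_t=D_{t+1}/\kappa-x_t$ satisfies
$$m_{t+1}=\nu_0m_t+\big(D_t-a_t^{(1)}\big)_+.\tag{4}$$

With probability $q$ the episode is *active*, meaning $m_0=0$. Otherwise $m_0=\nu_0^{-T}D_{T+1}/\kappa$. In that case $x_t\le0$ for all $t\le T$, so training and testing coincide.

**Lemma 4 (Small replayed distance, large gap).**

*(a) In an active clean episode, $d(s_t)\le D_N$ for $t<N$, and*
$$d(s_t)\le\Big(\sum_{j=1}^Nw'_jz^{(1)}_{t-j}-bD_{t+1}\Big)_+\qquad\text{for }t\ge N.$$

*(b) Let $b'=\min\{g-1,b/2\}$, and let $t_0$ be the least $t\ge N$ with $D_{t+1}\ge\kappa/L$. If $H\ge8t_0$ and $V(b'D_0)/\sigma^2$ exceeds a constant depending only on $g$ and $k$, then $\mathrm{Gap}\ge q/2$.*

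*Proof.* (a) Since $m_t\ge0$, we always have $\kappa x_t\le D_{t+1}$. In a clean episode $a_t=z_t$. For $t\ge N$, equations (3) and (4) give
$$\kappa m_t\ge\sum_{j=1}^Nw'_j\big(D_{t-j}-z^{(1)}_{t-j}\big)=(1+b)D_{t+1}-\sum_{j=1}^Nw'_jz^{(1)}_{t-j}.$$
Substitute this into $\kappa x_t=D_{t+1}-\kappa m_t$.

(b) Let $E$ be the event that $\|z_t\|\le b'D_t$ for all $t$. By Lemma 3 and convexity,
$$\Pr[E^c]\le2^k\sum_{t\ge0}\exp\big(-g^tV(b'D_0)/(2\sigma^2)\big)\le1/8.$$
Consider an active episode on $E$. Since $\sum_j w'_j\le2$, part (a) shows that the training reward is $1$ for $t\ge N$. In testing, $m_t=0$ implies that the first action coordinate is at least $D_{t+1}-(g-1)D_t=D_t$, so $m_{t+1}=0$. The testing position is therefore $D_{t+1}/\kappa$ at all times, and the reward is $0$ for $t\ge t_0$. The times before $t_0$ have total weight at most $t_0/H$. Hence
$$\mathrm{Gap}\ge q\big(1-2t_0/H-2\Pr[E^c]\big)\ge q/2.\qquad∎$$

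### 5.3 How many replayed episodes are needed?

Define
$$I(\varrho)=\inf\Big\{\sum_jV(y_j):\ y\ge0\text{ finitely supported},\ \sum_jw_jy_j=\varrho\Big\}.$$
This function is finite, nondecreasing and convex, so it is continuous on $(0,\infty)$. It is also at least $V(\varrho)$, because some $y_j$ is at least $\varrho$.

**Theorem 1 (Episode complexity of replay).** *Fix $\nu,\kappa,L,k,V$ and $0<\varrho\le\tau/(4\Lambda)$. If $\sigma\to0$, $H\to\infty$ and $\sigma^2\log T\to0$, then*
$$\sigma^2\log n^*\to I(\varrho).$$
*The exponent is attained by the test that accepts exactly when every replayed distance is at most $\varrho$.*

*Proof. Lower bound.* Use the hard environment with $q=1$ and $D_0=\varrho g^{-N}$. By Lemma 4(b), its distractor $f$ eventually has gap at least $1/2$. Define $f_0$ by replacing $\kappa x_+$ with $\min\{\kappa x_+,\varrho\}$. Then $f_0$ satisfies Assumption 3 and has $\sup d\le\varrho$.

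The two distractors give identical data unless some clean frame has $\kappa x_t>\varrho$. By Lemma 4(a), this requires $t\ge N$ and $\sum_{j\le N}w_j\|z_{t-j}\|\ge\varrho/(1+\eta)$. That in turn requires $\sum_{j\le N}V(\|z_{t-j}\|)\ge I(\varrho/(1+\eta))$. The acceptance probabilities of a valid test under $f_0$ and $f$ differ by at least $1/3$. Lemma 3 and a union bound therefore give
$$\frac13\le n(T+1)\,\eta^{-kN}\exp\Big(-\frac{(1-\eta)\,I(\varrho/(1+\eta))}{\sigma^2}\Big).$$
Take logarithms, pass to the limit, and let $\eta\to0$.

*Upper bound.* Choose a feasible $y$ with $\sum_jV(y_j)\le I(\varrho)+\eta$. Since $w$ is nonincreasing, sorting $y$ into nonincreasing order can only increase $\sum_jw_jy_j$. Scaling down then restores feasibility without raising the cost. Next replace $y_1,\dots,y_J$ by their mean $D$. This preserves feasibility and, by convexity, does not raise the cost. Now $y_j\le D\le\varrho/\tau$ for all $j$, and
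$$\sum_jc_j(D-y_j)=\sum_jw_j(D-y_j)=D-\varrho.\tag{5}$$
Choose $\delta>0$ with $\sum_{j:y_j>0}V(y_j+\delta)\le I(\varrho)+2\eta$, and set $n=\lceil16(T+1)e^{(I(\varrho)+2\eta)/\sigma^2}\rceil$.

The test always accepts when $\sup d\le\varrho$. Let $\alpha$ be the probability that one replayed episode contains a distance above $\varrho$. If $\alpha\ge2/n$, the test rejects with probability at least $1-e^{-2}>2/3$. It remains to show that $\alpha<2/n$ implies $\mathrm{Gap}<1/2$.

Let $t^*$ be the first time with $X_t>D$, and let $E$ be the event that $\|z_t\|\le\delta$ for all $t\le T$. By Lemma 3, $\Pr[E^c]\to0$. Apply Lemma 2 with $v_j=y_j/D$. On $E\cap\{t^*=t\}$, equation (5) gives $R_t>\varrho$. On the same event $\|h_{t-j}\|\le y_j$, so $Z_t\ge e^{-(I(\varrho)+2\eta)/\sigma^2}$. Taking $\psi=\mathbf 1_{(\varrho,\infty)}$ yields
$$\Pr[E,\ t^*=t]\le\alpha\, e^{(I(\varrho)+2\eta)/\sigma^2}\le\frac1{8(T+1)}.$$
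By (2), $\mathrm{Gap}\le\Lambda D+\Pr[t^*\le T]\le\frac14+\frac18+o(1)$, uniformly over environments, agents and distractors. Finally let $\eta\to0$. ∎

**Remark 1.** For Gaussian noise, Cauchy–Schwarz gives $I(\varrho)=M\varrho^2/2$. For $V(y)=y$, we get $I(\varrho)=\varrho/\tau$. The lower bound applies to tests that see the full distracted images, so no other choice of distance can avoid it.

### 5.4 Which averages control the gap?

From now on the noise is Gaussian, and we put
$$\lambda_*=\frac{M}{2\sigma^2}.$$

**Theorem 2 (Horizon-free bound).** *Under Assumptions 1–3, every $\lambda>\lambda_*$ satisfies*
$$\mathrm{Gap}\le2\Lambda\sqrt{\frac{\log(1+A_\lambda)}{\lambda-\lambda_*}}.\tag{6}$$
*At the endpoint, $\mathrm{Gap}\le C\sqrt{A_{\lambda_*}}$, where $C$ depends only on $\nu,\kappa,L,\sigma$.*

*Proof. Step 1: the weights.* Put $v_j=w_j/\tau$, $u_j=c_j(1-v_j)$ and $\beta=1/(M\tau)$. For each $j$, either $v_j=1$ or $c_j=w_j$. Hence $u_j=w_j(1-v_j)$, and
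$$v_1=1,\qquad\sum_ju_j=1-\beta,\qquad\sum_jv_j^2=M\beta^2,\qquad u_j>0\ \text{ for }j>J.$$
Write $c_{J+1}=\theta\tau$ with $\theta\in[\nu,1)$. Then
$$\beta=\frac{\sum_jv_j^2}{\sum_jv_j}=\frac{J+\theta^2/(1-\nu^2)}{J+\theta/(1-\nu)}\ge\frac12,$$
because $\theta(1+\nu-2\theta)/(1-\nu^2)\le1\le J$.

*Step 2: an inequality with explicit slack.* Let $\lambda\ge\lambda_*$ and assume $A_\lambda<\infty$. Lemma 2 with $v=0$ gives
$$X_t\le d(s_t)+\sum_jc_jX_{t-j}.\tag{7}$$
By induction, every $X_t$ is square integrable. Now apply Lemma 2 with the weights of Step 1. Put $P_t=\|\Delta_t\|$ and
$$Y_t=\lambda R_t^2+\log Z_t=\lambda R_t^2-\frac1{\sigma^2}\sum_{j=1}^tv_j\Delta_{t-j}^\top z_{t-j}-\frac1{2\sigma^2}\sum_{j=1}^tv_j^2P_{t-j}^2.$$
The lemma gives $\bar{\mathbb E}[e^Y]=1+A_\lambda$. The middle term has mean zero, so
$$\bar{\mathbb E}[Y]\ge\lambda|R|_\omega^2-\lambda_*\beta^2|P|_\omega^2.$$

Next, $R\ge X-\sum_ju_jB^jX$. Since $|B^jX|_\omega\le|X|_\omega$, we also have $\bar{\mathbb E}[X\,B^jX]\le|X|_\omega^2-\frac12|X-B^jX|_\omega^2$. Together these give
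$$\bar{\mathbb E}[XR]\ge\beta|X|_\omega^2+\tfrac12\sum_ju_j|X-B^jX|_\omega^2.$$
Substituting into $R^2=(R-\beta X)^2+2\beta XR-\beta^2X^2$, we obtain
$$\bar{\mathbb E}[Y]\ge\beta^2(\lambda-\lambda_*)|X|_\omega^2+\beta^2\lambda_*\bar{\mathbb E}[X^2-P^2]+\lambda|R-\beta X|_\omega^2+\lambda\beta\sum_ju_j|X-B^jX|_\omega^2.\tag{8}$$
All four terms are nonnegative. Jensen's inequality gives $\bar{\mathbb E}[Y]\le\log(1+A_\lambda)$, and (2) gives $\mathrm{Gap}\le\Lambda|X|_\omega$. The first term of (8) now proves (6).

*Step 3: what survives at the endpoint.* Let $\lambda=\lambda_*$ and $\varepsilon=A_{\lambda_*}$. We may assume $\varepsilon\le1$. Below, $C$ changes from line to line and depends only on $\nu,\kappa,L,\sigma$. With $\chi(y)=e^y-1-y\ge0$, we have
$$\bar{\mathbb E}[Y]+\bar{\mathbb E}[\chi(Y)]=\varepsilon.$$
So $\bar{\mathbb E}[\chi(Y)]$ and every term of (8) are at most $\varepsilon$. We use three elementary facts:

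- $\chi(y)\ge\frac13\min\{y^2,|y|\}$;
- $(X-P)^2\le X^2-P^2$;
- $X-BX=(X-B^{J+2}X)-B(X-B^{J+1}X)$.

Writing $Q=R-\beta BX$, they yield
$$\bar{\mathbb E}|Y|+|X-P|_\omega+|X-BX|_\omega+|Q|_\omega\le C\sqrt\varepsilon.\tag{9}$$

*Step 4: fresh noise forces $X$ to be small.* For $t\ge1$, let $\mathcal F$ be generated by $\xi,z_0,\dots,z_{t-2}$. Both $X_{t-1}$ and $\Delta_{t-1}$ are $\mathcal F$-measurable. Substituting $R_t=\beta X_{t-1}+Q_t$ into the definition of $Y_t$ gives
$$\sigma^{-2}\Delta_{t-1}^\top z_{t-1}-F_t=\lambda\big(2\beta X_{t-1}Q_t+Q_t^2\big)-Y_t$$
for some $\mathcal F$-measurable $F_t$. Given $\mathcal F$, the first term on the left is a centered Gaussian with standard deviation $P_{t-1}/\sigma$. Subtracting a constant cannot reduce its expected absolute value. Therefore
$$P_{t-1}\le C\,\mathbb E\big[\,|Y_t|+X_{t-1}|Q_t|+Q_t^2\ \big|\ \mathcal F\big].$$
Add $X_{t-1}-P_{t-1}$ to both sides, divide by $1+X_{t-1}$, and average. By (9), $\bar{\mathbb E}[BX/(1+BX)]\le C\sqrt\varepsilon$. Since $\min\{1,X\}\le 2BX/(1+BX)+|X-BX|$, it follows that $\bar{\mathbb E}\min\{1,X\}\le C\sqrt\varepsilon$.

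Finally, (2) and $|X-B^jX|_\omega\le j|X-BX|_\omega$ give
$$\mathrm{Gap}\le\bar{\mathbb E}\min\{1,\Lambda X\}+\sum_jj\ell_j\,|X-BX|_\omega\le C\sqrt\varepsilon.\qquad∎$$

**Remark 2.** If $d(s_t)\le\varrho$ almost surely along clean trajectories, letting $\lambda\to\infty$ in (6) gives $\mathrm{Gap}\le2\Lambda\varrho$. So in this setting Theorem 2 contains the supremum bound up to a factor of two.

Below the critical rate, the horizon enters through the following estimate.

**Lemma 5 (Mean-square bound).** $\ \mathrm{Gap}\le2\Lambda\,\bar{\mathbb E}[d(s_t)]+6H\,\bar{\mathbb E}[d(s_t)^2]/\sigma^2$.

*Proof.* Let $\mathbb P$ and $\mathbb P'$ be the laws of $(\xi,z)$ and $(\xi,z+\Delta)$. Let $W_t$ be the density of $\mathbb P'$ with respect to $\mathbb P$, restricted to $\xi$ and the first $t$ inputs. By the chain rule, the divergence $\mathrm{KL}(\mathbb P\|\mathbb P')$ of these restrictions is at most
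$$K_t=\frac1{2\sigma^2}\sum_{i<t}\mathbb E\,d(s_i)^2.$$
Let $E_t=\{\max_{i\le t}W_i>2\}$. Splitting by the first such $i$ gives $\mathbb P'(E_t)\ge2\mathbb P(E_t)$. The inequality $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')$ (Tsybakov, 2009, Lemma 2.4) then gives
$$(1-2^{-1/2})^2\,\mathbb P'(E_t)\le\big(\sqrt{\mathbb P'(E_t)}-\sqrt{\mathbb P(E_t)}\big)^2\le K_t.$$
Hence $\mathbb P'(E_t)\le12K_t$. Also, $\mathbb E_{\mathbb P'}[d(\Psi_i)\mathbf 1\{W_i\le2\}]\le2\,\mathbb E\,d(s_i)$. In (2), use the bound $1$ when the testing inputs lie in $E_t$, and the sum otherwise. This gives
$$\mathrm{Gap}\le2\Lambda\bar{\mathbb E}[d(s_t)]+12\sum_t\omega_tK_t.$$
The claim follows from $\sum_{t>i}\omega_t\le H\omega_i$. ∎

We can now determine the worst-case gap for every rate.

**Theorem 3 (Worst-case generalization gap).** *Let $G$ be the supremum of the gap over all environments, agents and distractors that satisfy Assumptions 1–3 and $A_\lambda\le\varepsilon$. For all $\varepsilon\in(0,1]$, $\gamma\in(0,1]$ and $T\ge0$,*
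$$G\asymp\begin{cases}\sqrt\varepsilon,&\lambda\ge\lambda_*,\\[2pt] \min\{1,\sqrt\varepsilon+\varepsilon H\},&0<\lambda<\lambda_*.\end{cases}$$
*The implied constants depend only on $\nu,\kappa,L,\sigma,\lambda$. The upper bounds hold in every dimension, and the lower bounds hold with scalar actions.*

*Proof.* For $\lambda\ge\lambda_*$, the upper bound follows from Theorem 2 and $A_{\lambda_*}\le A_\lambda$. For $\lambda<\lambda_*$, it follows from Lemma 5 and $\bar{\mathbb E}[d(s_t)^2]\le\varepsilon/\lambda$.

For the lower bound of order $\sqrt\varepsilon$, take a single state and the reward $\min\{1,La_+\}$. Let the clean mean action be $0$, and let the distractor shift the representation and the action by $\varrho_0=\sqrt{\log(1+\varepsilon)/\lambda}$. The expected reward has a positive continuous derivative in the shift, and $\varrho_0$ ranges over a bounded interval. The gap is therefore at least a constant times $\sqrt\varepsilon$.

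Now let $\lambda<\lambda_*$, and choose $\eta\in(0,1)$ with $(1+\eta)^2\lambda<\lambda_*$. Use the hard environment with $k=1$ and a constant $D_0$ large enough for Lemma 4(b). The Gaussian sum $S$ in Lemma 4(a) has variance at most $(1+\eta)^2\sigma^2/M<1/(2\lambda)$. Consequently
$$\sum_{t=0}^T\mathbb E\big[e^{\lambda d(s_t)^2}\mathbf 1\{d(s_t)>0\}\,\big|\,\text{active}\big]\le Ne^{\lambda D_N^2}+\sum_{t\ge N}\mathbb E\big[e^{\lambda S^2}\mathbf 1\{S>bD_{t+1}\}\big]=:K<\infty,\tag{10}$$
where $K$ does not depend on $T$ or $\gamma$. Thus $A_\lambda\le qK/H$. Take $q=\min\{1,\varepsilon H/K\}$. If $H\ge8t_0$, Lemma 4(b) gives $G\ge q/2$. If $H<8t_0$, then $\varepsilon H\le8t_0\sqrt\varepsilon$, and the first example suffices. ∎

**Corollary 1.** *Suppose $\psi(0)=0$ and $0\le\psi(y)\le Ce^{\lambda y^2}$ for some $\lambda\in(0,\lambda_*)$. There is a fixed environment, agent and distractor for which $\bar{\mathbb E}[\psi(d(s_t))]=O(1/H)$, while $\mathrm{Gap}\ge1/2$ for all large $H$.*

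*Proof.* Take $q=1$ and use (10) and Lemma 4(b). ∎

**Remark 3.** The corollary covers every moment of the representation distance. It also covers the policy deviation, which equals $d$ in the hard environment. These are the two diagnostics reported by Lyu et al.

## 6. Discussions

**How large is $M$?** It measures the number of past actions to which the distractor can respond. As $\kappa\downarrow1-\nu$, the weights become geometric and $M\to(1+\nu)/(1-\nu)$. As $\kappa\to\infty$ with $\nu$ fixed, Step 1 of Theorem 2 gives $M=J+O(1)$ and $\kappa\nu^J\asymp1/J$. Hence $M\sim\log\kappa/\log(1/\nu)$. For $\nu=0.9$ and $\kappa=1$, we have $J=37$ and $M\approx52$. Since $M$ is unbounded in $\kappa$, no finite rate $\lambda$ works for all Lipschitz distractors at once.

**When is the plain average enough?** If $\kappa<1-\nu$, averaging (7) and using (2) gives
$$\mathrm{Gap}\le\frac{\Lambda\,\bar{\mathbb E}[d(s_t)]}{1-\kappa/(1-\nu)}.$$
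The required rate therefore jumps from zero to a positive value as $\kappa$ crosses $1-\nu$.

**Does the failure depend on time-varying dynamics or time averaging?** It does not, if we allow more dimensions. Take $T+1$ position coordinates, each with its own action and background coordinate. At every step, update coordinate $i<T$ by the hard rule for time $i$ and move the result to coordinate $i+1$. Fill coordinate $0$ with a fresh initial position, active with probability $q$. Start the other coordinates with the inactive deficit, and use the reward $(1-L\|x_+\|)_+$.

This system is time-homogeneous and satisfies Assumptions 1–3. It consists of independent copies of the hard environment, one started at each time. With the parameters of Theorem 3, inequality (10) gives $\mathbb Ee^{\lambda d(s_t)^2}\le e^{qK}$ at *every* time. It also shows that the expected training reward is at least $1-qK$. In testing, each copy independently keeps zero deficit with probability at least $7q/8$. The reward is zero from $t_0$ steps after the first such copy starts. For $\gamma=1$, the gap is thus at least $1-qK-o(1)$ as $T\to\infty$.

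## 7. Conclusions and Limitations

For contracting systems with Gaussian action noise, the supremum in the bound of Lyu et al. can be replaced by a replayed exponential-square moment of rate $M/(2\sigma^2)$, and by none of smaller rate. The same weights (1) determine how many episodes any replay test needs, for every noise law in our log-concave family.

The results have four limitations. (1) The upper bounds need $\nu<1$, and we do not treat the boundary $\kappa=1-\nu$. (2) Theorem 1 identifies an exponent rather than an exact episode count. (3) The examples are worst cases with unbounded states and actions, and we make no claim that standard benchmarks contain them. (4) The episode lower bound concerns replay of the agent's own clean episodes. It does not cover designed probing inputs or rollouts in the testing environment.
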